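\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ot}{\tilde O}
\newcommand{\Regret}{\operatorname{Regret}}

\title{The RoME Regret Bound: A Short Proof for One Treatment\\ and a Counterexample for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RoME is a Thompson sampling algorithm for mobile health that learns a separate treatment effect for each user and time point. Its published regret bound rests on low-dimensional confidence sets and an optimism argument. We give a short proof that uses neither and relies on a single least-squares recursion. With one treatment and a control, we obtain the full published bound without additional assumptions. With several treatments, we obtain it under an additional coverage condition. Some additional condition is unavoidable, because the theorem is false as stated: we construct an instance with two treatments that meets all of its assumptions and on which RoME has linear regret.
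\end{abstract}

\section{Introduction}

A mobile health (mHealth) application repeatedly decides whether to send each of its users a prompt. \citet{greenewald} showed that a contextual bandit can learn the effect of a prompt without modeling the reward under no prompt. The RoME algorithm of \citet{huch} extends this idea to a study that recruits one user per stage, with a $d$-dimensional effect for every user and every time point. Their Theorem~1 states that, for any number $q$ of treatments, the stage-averaged regret after $K$ stages is with high probability
\begin{equation}\label{eq:rate}
O\Big[d\sqrt{K\log(K)\log(K^2d)}\,\big\{\sqrt d+\log^{1/4}(K)\big\}\Big].
\end{equation}

The difficulty is that the model has $(2K+1)d$ parameters, so the usual confidence ellipsoid is far too wide. Huch et al.\ derive a $d$-dimensional ellipsoid for each user and time, and then invoke the optimism analysis of \citet{abeille}. We replace these steps with two observations:
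\begin{enumerate}
\item The regret of one decision is at most a multiple of the size of the random perturbation, plus the prediction errors at the proposed treatment and at the best treatment.
\item At the proposed treatments, the squared prediction errors due to noise are controlled by a telescoping sum. Over all $K(K+1)/2$ decisions they total only $O(dK\log K)$.
\end{enumerate}

Our contributions are (a) a short, self-contained proof of \eqref{eq:rate} for $q=1$, the setting of both case studies of Huch et al.; (b) its extension to all $q$ under a coverage condition; and (c) a counterexample for $q\ge2$ in the absence of that condition. In particular, \emph{we do not prove the theorem in its stated generality, and (c) shows that this cannot be done.}

\section{Related Work}

The only earlier argument for \eqref{eq:rate} that we know of is Appendix~E of \citet{huch}. It builds on the self-normalized inequality of \citet{abbasi11}, the analysis of \citet{abeille}, and the regret decomposition of \citet{greenewald}. We keep its separation of regularization bias from noise and its way of summing over stages.

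In statistics, the recursion that we use goes back to \citet{laiwei}, and \citet{wei} studied the cumulative prediction error of least squares. \citet{azoury} give counterparts in online learning. \citet{abbasi12} and \citet{chen} combine online regression bounds with exponential supermartingales. Our Lemma~\ref{lem:pred} is a variant of these known results, which we prove in full.

In the bandit literature, \citet{foster} bound regret through the error of online regression, for a different algorithm. Our coverage condition is modeled on the covariate diversity of \citet{bastani}.

Other work shows that, under adaptive sampling, the error in a single coordinate can grow with the full dimension \citep{khamaru,lattimore,lin,chandak}. \citet{hamidi} make linear Thompson sampling fail by accumulating many selection biases and then offering a choice between an underestimated arm and a zero arm. Our counterexample follows their plan. What is new is to carry it out within the user--time model while satisfying the exploration assumption of Huch et al.

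\section{Setting}

We follow \citet{huch} and keep their numbering of assumptions. Their Assumption~3 (a consistent working model) and Assumption~7 (polynomially many graph edges) are not needed for our upper bound.

\subsection{Problem Statement}

Stage $k=1,\dots,K$ visits the user--time pairs $(i,t)=(1,k),(2,k-1),\dots,(k,1)$. We number the decisions $n=1,\dots,N=K(K+1)/2$ in this order and use the subscripts $n$ and $(i,t)$ interchangeably. Put $k_n=i+t-1$ and $m_n=\min(i,t)$.

At decision $n$ the algorithm sees a context $S_n$ and proposes a treatment $\bar A_n\in\{1,\dots,q\}$. It plays the control $A_n=0$ with probability $\pi_n$, and $A_n=\bar A_n$ otherwise. The reward is
\[
R_n=r_n(S_n,A_n)+\epsilon_n,\qquad r_n(s,a)=g_t(s)+\mathbf 1\{a>0\}\,x(s,a)^\top\theta_n^\star,
\]
with features $x(s,a)\in\R^d$. Write $x_n=x(S_n,\bar A_n)$, and let $x_n^\star$ be the feature of a treatment that maximizes $x(S_n,a)^\top\theta_n^\star$.

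Huch et al.\ make no assumption on how contexts arise, so contexts may depend on the past. This is explicit in the model of \citet{greenewald}, on which theirs is based. It also occurs in their Intern Health Study analysis, where a context variable is computed from the user's recent rewards.

\begin{assumption}\label{a:pi}
The control probabilities lie in an interval $[\pi_{\min},\pi_{\max}]\subset(0,1)$.
\end{assumption}
\begin{assumption}\label{a:noise}
Given everything that precedes $R_n$, the error $\epsilon_n$ is centered and $\sigma$-sub-Gaussian.
\end{assumption}
\setcounter{assumption}{3}
\begin{assumption}\label{a:add}
The effects are additive: $\theta^\star_{i,t}=\theta^{\rm shared}+\theta_i^{\rm user}+\theta_t^{\rm time}$.
\end{assumption}

Stack all the effects into a vector $\theta^\star$. Let $C_n$ be the matrix that adds the three blocks relevant to decision $n$, so that $\theta_n^\star=C_n\theta^\star$ and $C_nC_n^\top=3I_d$. Set
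\[
\tilde\pi=\min(\pi_{\min},1-\pi_{\max}),\qquad w_{\min}=\tilde\pi(1-\tilde\pi),\qquad w_n=\pi_n(1-\pi_n)\in[w_{\min},1/4].
\]

\subsection{Pseudo-Rewards}

Given a working model $f_n$ for $r_n$, fixed before $A_n$ is drawn, RoME forms
\[
\tilde R_n=f_n(S_n,\bar A_n)-f_n(S_n,0)+\frac{R_n-f_n(S_n,A_n)}{\mathbf 1\{A_n>0\}-\pi_n}.
\]
Let $\F_n$ contain $\theta^\star$ and everything that precedes $S_n$, and let $\G_n$ contain $\theta^\star$ and everything that precedes the draw of $A_n$. The algorithm takes as input a sub-Gaussian factor $v$ for the noise $\nu_n=\tilde R_n-x_n^\top\theta_n^\star$, that is, a constant with
\begin{equation}\label{eq:subg}
\E(e^{z\nu_n}\mid\G_n)\le e^{z^2v^2/2}\qquad(z\in\R).
\end{equation}

\section{Thompson Sampling Algorithm}

\subsection{Algorithm Description}

Fix $\gamma,\lambda>0$, a graph on the users, and a graph on the times. With $L_{\rm user}$ and $L_{\rm time}$ their Laplacians, the penalty matrix is $V_0=\gamma I+\lambda\operatorname{diag}(0,L_{\rm user},L_{\rm time})\otimes I_d$. Put $\phi_n=C_n^\top x_n$ and
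\[
V_n=V_0+\sum_{l<n}w_l\phi_l\phi_l^\top,\quad
\hat\theta_n=V_n^{-1}\sum_{l<n}w_l\tilde R_l\phi_l,\quad
\check\theta_n=C_n\hat\theta_n,\quad
\Sigma_n=C_nV_n^{-1}C_n^\top.
\]
The main text of Huch et al.\ includes all $K$ users and times from the start. Their appendix includes only the first $k$ of each at stage $k$, so that $\theta^\star$ and the graphs in $V_0$ are restricted to these. Our results cover both versions.

RoME draws $\eta_n$ independently from a distribution $\mathcal D^{TS}$ and proposes a treatment maximizing $x(S_n,a)^\top\tilde\theta_n$, where $\tilde\theta_n=\check\theta_n+\beta_n\Sigma_n^{1/2}\eta_n$ and
\[
\beta_n=v\sqrt{2\log\frac{2K(K+1)}{\delta}+\log\frac{\det\Sigma_n}{\det(C_nV_n^{-1}V_0V_n^{-1}C_n^\top)}}+\zeta_K,
\qquad \zeta_K=\zeta\max\{\log^{3/4}(K),1\}.
\]
The control probability $\pi_n$ is $\Pr_\eta\{x_n^\top(\check\theta_n+\beta_n\Sigma_n^{1/2}\eta)<0\}$, computed for a fresh $\eta\sim\mathcal D^{TS}$ and clipped to $[\pi_{\min},\pi_{\max}]$. Of the conditions that Huch et al.\ place on $\mathcal D^{TS}$, we need only the tail bound
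\begin{equation}\label{eq:tail}
\Pr\big\{\|\eta\|>\sqrt{cd\log(c'd/p)}\big\}\le p\qquad(0<p<1).
\end{equation}

\subsection{Regret Bound}

Let $F(y)=\max_{\pi\in[\pi_{\min},\pi_{\max}]}(1-\pi)y$ be the largest permitted gain from a treatment with effect $y$. The regret of Huch et al.\ is
\[
\Regret_K=\sum_{n=1}^N\frac{D_n}{k_n},\qquad D_n=F(x_n^{\star\top}\theta_n^\star)-(1-\pi_n)\,x_n^\top\theta_n^\star\ \ge 0 .
\]
Their remaining assumptions are as follows, with $\|z\|_V^2=z^\top Vz$.

\begin{assumption}\label{a:x}
Every feature satisfies $\|x(s,a)\|\le1$.
\end{assumption}
\begin{assumption}\label{a:M}
The functions $|r_n|$ and $|f_n|$ are bounded by a constant $M$.
\end{assumption}
\setcounter{assumption}{7}
\begin{assumption}\label{a:bias}
The quantity $\max_n\|V_0\theta^\star\|_{V_n^{-1}}$ is $O_p\{\log^{3/4}(K)\}$. The constant $\zeta$ is chosen so that it is at most $\zeta_K$ with probability at least $1-\delta/2$.
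\end{assumption}
\begin{assumption}\label{a:V}
There is an $\alpha>0$ with $\Sigma_n^{-1}\succ\alpha m_nI_d$ for all $n$.
\end{assumption}

We have stated Assumptions~\ref{a:noise} and~\ref{a:M} as they are used in Lemmas~5 and~6 of Huch et al., with conditioning on the whole past and a bound on the whole mean reward. Their only role is to ensure that the input $v$ exists. As in the last step of the original proof, orders of magnitude take $1/\alpha=O(d)$ and treat $\delta,v,\zeta,\gamma,\tilde\pi,c,c'$ as constants.

Call $\kappa\ge1$ a \emph{coverage constant} if, for all $n$,
\begin{equation}\label{eq:cov}
\E(x_n^\star x_n^{\star\top}\mid\F_n)\preceq\kappa\,\E(x_nx_n^\top\mid\F_n).
\end{equation}
For $q=1$ we have $x_n^\star=x_n$, so $\kappa=1$ always works. For general $q$, one may take $\kappa=1/\omega$ whenever $\E(x_nx_n^\top\mid\F_n)\succeq\omega I_d$.

Let $\bar\eta\ge1$ be the least number with $\Pr(\|\eta\|>\bar\eta)\le\min\{\tilde\pi,\delta/(6N)\}$. Put $H=1+\log K$, $\ell=\log(6/\delta)$, and
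\[
\bar\beta=v\sqrt{2\log\frac{2K(K+1)}{\delta}+d\log\Big(1+\frac{K^2}{\gamma}\Big)}+\zeta_K,
\qquad
B=\frac{(2+1/\gamma)\,v^2}{w_{\min}}\Big(\frac{KH}{\alpha}+4\ell\Big).
\]

\begin{theorem}\label{thm:upper}
Under Assumptions 1, 2, 4--6, 8 and 9, if $\kappa$ is a coverage constant, then with probability at least $1-\delta$,
\[
\Regret_K\le40\,\bar\beta\bar\eta\sqrt{K/\alpha}+4\sqrt{\kappa\ell HB}.
\]
In particular, \eqref{eq:rate} holds for $q=1$ with no further condition, and for every $q$ when $\kappa=O(d^2)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Lemmas~\ref{lem:step} and~\ref{lem:pred} are the two observations from the introduction, and they suffice for $q=1$. Lemma~\ref{lem:cov} uses \eqref{eq:cov} to pass from the proposed treatment to the best one.

\subsection{Failure with Two Treatments}

Condition \eqref{eq:cov} cannot simply be removed.

\begin{theorem}\label{thm:lower}
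Fix $q\ge2$, $\gamma,\lambda>0$, and $0<\pi_{\min}<\pi_{\max}<1$. There are an instance with $d=1$ that satisfies Assumptions 1--9 of Huch et al., a constant $c_0>0$, and a sequence of horizons along which
\[
\Pr(\Regret_K\ge c_0K)\to1
\]
for every fixed admissible choice of $v,\zeta,\delta$ and $\mathcal D^{TS}$. The errors $\epsilon_{i,t}$ are i.i.d., and $S_{i,t}$ depends only on $(i,t)$ and on user $i$'s first action and reward.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Users whose first pseudo-reward was too low subsequently have nonzero features only at even times. Their effect at odd times is then inferred from those first observations and stays underestimated by a constant, although its nominal variance $\Sigma_n$ tends to zero.

The step that fails in the original argument is Lemma~6 of \citet{huch}. It applies the inequality of \citet{abbasi11} to $\sum_{l<n}(C_nV_n^{-1}\phi_l)\,w_l\nu_l$. That inequality requires the $l$-th coefficient to be determined before $\nu_l$ is drawn. But $V_n$ depends on later contexts and decisions, and hence on $\nu_l$.

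\section{Discussion}

With one treatment, regret depends only on predictions at features that also enter the regression. These predictions are accurate on average even when the confidence sets are invalid. With several treatments, the best one may never enter the regression, and Assumption~\ref{a:V} does not prevent this. We do not know whether \eqref{eq:rate} holds for $q\ge2$ without \eqref{eq:cov} if contexts are additionally assumed to be independent of the past.

\appendix

\section{Regret Bound}\label{app:upper}

\subsection{Preliminaries}

\paragraph{Existence of $v$.} Given $\G_n$, the noise $\nu_n$ is the sum of $\epsilon_n/(\mathbf 1\{A_n>0\}-\pi_n)$ and a centered function of $A_n$ whose two values differ by at most $2M/w_n$. Conditioning first on $A_n$ and then applying Hoeffding's lemma gives \eqref{eq:subg} with $v^2=(\sigma^2+M^2)/w_{\min}^2$.

\paragraph{Size of $\beta_n$.} Since $w_l\|\phi_l\|^2\le1$ and $V_0\succeq\gamma I$, we have $V_n\preceq(1+K^2/\gamma)V_0$. Multiplying on the left by $C_nV_n^{-1}$ and on the right by its transpose shows that the determinant ratio in $\beta_n$ is at most $(1+K^2/\gamma)^d$. Hence $\beta_n\le\bar\beta$.

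\paragraph{Sums over stages.} Within a stage, each value of $m_n$ occurs at most twice. Therefore
\begin{equation}\label{eq:sums}
\sum_n\frac1{k_n\sqrt{m_n}}\le\sum_{k\le K}\frac4{\sqrt k}\le8\sqrt K,\qquad
\sum_n\frac1{m_n}\le2KH,\qquad
\sum_n\frac1{k_n^2}\le H .
\end{equation}

\subsection{Regret of a Single Decision}

\begin{lemma}\label{lem:step}
Let $s_n=\bar\beta\bar\eta/\sqrt{\alpha m_n}$. If $\|\eta_n\|\le\bar\eta$, then
\[
D_n\le3s_n+|x_n^\top(\check\theta_n-\theta_n^\star)|+|x_n^{\star\top}(\check\theta_n-\theta_n^\star)|.
\]
\end{lemma}

\begin{proof}
By Assumptions~\ref{a:x} and~\ref{a:V}, a perturbation with $\|\eta\|\le\bar\eta$ moves the score of each treatment by at most $s_n$. Put $y=x_n^\top\check\theta_n$. Since $x_n$ has the highest perturbed score, $x_n^{\star\top}\check\theta_n\le y+2s_n$.

A fresh perturbation has $\|\eta\|\le\bar\eta$ with probability at least $1-\tilde\pi$. So $y>s_n$ forces $\pi_n=\pi_{\min}$, and $y<-s_n$ forces $\pi_n=\pi_{\max}$. In both cases $F(y)=(1-\pi_n)y$. Otherwise $F(y)-(1-\pi_n)y\le|y|\le s_n$. As $F$ is increasing and 1-Lipschitz,
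\[
F(x_n^{\star\top}\check\theta_n)-(1-\pi_n)\,x_n^\top\check\theta_n\le3s_n .
\]
Replacing $\check\theta_n$ by $\theta_n^\star$ changes the left side by at most the two stated errors.
\end{proof}

\subsection{Cumulative Prediction Errors}

Define $\xi_n=\sum_{l<n}w_l\nu_l\phi_l$, $U_n=C_nV_n^{-1}\xi_n$, and $Q_n=\xi_n^\top V_n^{-1}\xi_n$. These are $\F_n$-measurable, and
\begin{equation}\label{eq:error}
V_n(\hat\theta_n-\theta^\star)=\xi_n-V_0\theta^\star,\qquad
\check\theta_n-\theta_n^\star=U_n-C_nV_n^{-1}V_0\theta^\star .
\end{equation}

\begin{lemma}\label{lem:pred}
With probability at least $1-e^{-\ell}$, we have $\sum_n(x_n^\top U_n)^2\le B$ and $\|U_n\|^2\le3Q_n/\gamma\le B$ for all $n$.
\end{lemma}

\begin{proof}
Put $h_n=w_nx_n^\top\Sigma_nx_n$, $y_n=\sqrt{w_n}\,x_n^\top U_n/v$, and $\rho_n=\sqrt{w_n}\,\nu_n/v$. Dropping their subscripts, the Sherman--Morrison formula gives
\begin{equation}\label{eq:rec}
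\frac{Q_{n+1}-Q_n}{v^2}\le 2y\rho+h\rho^2-\frac{(y+h\rho)^2}{1+h}=\frac{h\rho^2+2y\rho-y^2}{1+h}.
\end{equation}
This is an equality unless the model is enlarged for a new stage. Enlargement pads $\xi$ with zeros and adds nonnegative penalty terms, so it cannot increase $Q=\max_z(2z^\top\xi-z^\top Vz)$.

Given $\G_n$, the numbers $h$ and $y$ are fixed and $\rho$ is 1-sub-Gaussian. With $Z$ an independent standard normal, $a\in\R$ and $0\le b<1$, we have, conditionally on $\G_n$,
\[
\E e^{a\rho+b\rho^2/2}=\E e^{(a+\sqrt bZ)\rho}\le\E e^{(a+\sqrt bZ)^2/2}=(1-b)^{-1/2}\exp\frac{a^2}{2(1-b)} .
\]
Taking $a=y/(2+2h)$ and $b=h/(2+2h)$, we obtain from \eqref{eq:rec}
\[
\E\Big(\exp\frac{Q_{n+1}-Q_n}{4v^2}\,\Big|\,\G_n\Big)
\le\sqrt{1+\frac h{2+h}}\;\exp\frac{-y^2}{4(2+h)}
\le\exp\Big\{\frac14\Big(h-\frac{y^2}{2+h}\Big)\Big\}.
\]
Thus
\[
\exp\Big[\frac14\Big\{\frac{Q_n}{v^2}+\sum_{l<n}\Big(\frac{y_l^2}{2+h_l}-h_l\Big)\Big\}\Big]
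\]
is a nonnegative supermartingale that starts at 1. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Outside that event, for all $n\le N+1$,
\[
\frac{Q_n}{v^2}+\sum_{l<n}\frac{y_l^2}{2+h_l}\le\sum_{l<n}h_l+4\ell\le\frac{KH}\alpha+4\ell,
\]
by $h_l\le1/(4\alpha m_l)$ and \eqref{eq:sums}. Finally, $\Sigma_n\preceq(3/\gamma)I_d$ gives $h_n\le1/\gamma$ and $\|U_n\|^2\le3Q_n/\gamma$. Both claims now follow from the definition of $B$ and $w_{\min}\le w_n\le1/4$.
\end{proof}

The next lemma is a standard multiplicative Chernoff argument. It is needed only for $q\ge2$.

\begin{lemma}\label{lem:cov}
Outside an event of probability at most $e^{-\ell}$, the conclusion of Lemma~\ref{lem:pred} implies $\sum_n(x_n^{\star\top}U_n)^2\le6\kappa\ell B$.
\end{lemma}

\begin{proof}
If $\|U_n\|^2\le B$, put $X_n=(x_n^{\star\top}U_n)^2/(\kappa B)$ and $Y_n=(x_n^\top U_n)^2/B$. Otherwise set both to zero. They lie in $[0,1]$, so
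\[
e^{X_n/3-Y_n}\le(1+X_n/2)(1-Y_n/2)\le1+(X_n-Y_n)/2 .
\]
By \eqref{eq:cov}, $\E(X_n-Y_n\mid\F_n)\le0$, and hence $\E\exp\sum_n(X_n/3-Y_n)\le1$. Markov's inequality gives $\sum_nX_n\le3(\sum_nY_n+\ell)$ with probability at least $1-e^{-\ell}$. Under the conclusion of Lemma~\ref{lem:pred}, no term is truncated and $\sum_nY_n\le1\le\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Intersect the event of Assumption~\ref{a:bias}, the event $\max_n\|\eta_n\|\le\bar\eta$, and the events of Lemmas~\ref{lem:pred} and~\ref{lem:cov}. The total failure probability is at most $\delta/2+3\cdot\delta/6=\delta$.

\paragraph{Bounding the bias.} For $\|x\|\le1$, Cauchy--Schwarz gives
\[
|x^\top C_nV_n^{-1}V_0\theta^\star|\le\|x\|_{\Sigma_n}\|V_0\theta^\star\|_{V_n^{-1}}\le\zeta_K/\sqrt{\alpha m_n}\le s_n .
\]
By Lemma~\ref{lem:step} and \eqref{eq:error}, $D_n\le5s_n+|x_n^\top U_n|+|x_n^{\star\top}U_n|$.

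\paragraph{Overall bound.} Divide by $k_n$ and sum, using \eqref{eq:sums} and Cauchy--Schwarz:
\[
\Regret_K\le40\,\bar\beta\bar\eta\sqrt{K/\alpha}+\sqrt{HB}+\sqrt{6\kappa\ell HB}
\le40\,\bar\beta\bar\eta\sqrt{K/\alpha}+4\sqrt{\kappa\ell HB}.
\]
We have $\bar\beta=O\{\sqrt{d\log K}+\log^{3/4}(K)\}$ and $\alpha^{-1/2}=O(\sqrt d)$, and \eqref{eq:tail} gives $\bar\eta=O\{\sqrt{d\log(K^2d)}\}$. So the first term has order \eqref{eq:rate}. The second is $O(\sqrt{\kappa dK}\log K)$, which is within \eqref{eq:rate} when $\kappa=O(d^2)$. \qed

\begin{remark}
For $q=1$, Lemma~\ref{lem:step} does not need $\|\eta_n\|\le\bar\eta$, so $\bar\eta$ may be defined with tail probability $\tilde\pi$. For fixed $d$ the regret is then $O(\sqrt K\log K)$, which improves on \eqref{eq:rate} by a factor $\log^{1/4}(K)$.
\end{remark}

\section{Counterexample}\label{app:lower}

This appendix is not used in the proof of Theorem~\ref{thm:upper}.

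\subsection{Construction}

Take $d=1$ and $q=2$; for larger $q$, duplicate treatment 2. A context is a pair $s\in\{0,1\}^2$, and $x(s,a)=s_a$. Set
\[
\theta^{\rm shared}=\mu:=\frac{\tilde\pi}{6(2\gamma+1)},
\]
and let the user effects, time effects and baseline be zero. Let $f_n=r_n$, and let the errors be independent uniform signs. The user graph has no edges. The time graph joins every two times of equal parity. We write $[u]\in\{0,1\}$ for the parity of $u$.

The weighted noise is
\[
Z_n:=w_n\nu_n=\epsilon_n(\pi_n-\mathbf 1\{A_n=0\}).
\]
It satisfies $\tilde\pi\le|Z_n|\le1$, and its sign is a fair coin independent of the past. The \emph{type} of user $i$ is $\tau_i=\mathbf 1\{Z_{i,1}>0\}$.

Let $K_1=8$ and $K_{p+1}=2^{K_p}$. Call $(i,t)$ a \emph{test of level $p$} if
\[
\tau_i=0,\qquad t\text{ is odd},\qquad i\le K_p/4,\qquad K_p/2<t\le3K_p/4 .
\]
The contexts are
\[
S_{i,t}=\begin{cases}
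(1,1)&\text{if $t=1$ or $[t]=\tau_i$,}\\
(1,0)&\text{if $(i,t)$ is a test,}\\
(0,0)&\text{otherwise.}
\end{cases}
\]
Since $\epsilon_{i,1}=R_{i,1}-\mu\mathbf 1\{A_{i,1}>0\}$, the type is a function of $(A_{i,1},R_{i,1})$.

\subsection{Verification of the Assumptions}

Assumptions 1--7 are immediate. Assumption~\ref{a:bias} holds because $\|V_0\theta^\star\|_{V_n^{-1}}\le\|\theta^\star\|_{V_0}=\sqrt\gamma\mu$.

Fix a decision $n=(i,t)$ in stage $k$. The model contains the times $1,\dots,T$, where $T=K$ or $T=k$ according to the version. Of these, $T_0$ are even and $T_1$ are odd. Put $\omega_{ju}=w_{j,u}x_{j,u}^2$ if $(j,u)$ precedes $n$, and $\omega_{ju}=0$ otherwise. Let $t_j$ be the number of past decisions of user $j$. By construction,
\begin{equation}\label{eq:half}
\omega_{ju}\ge w_{\min}\quad\text{for at least $t_j/2$ times $u\le t_j$.}
\end{equation}
Consider a vector $e$ with shared coordinate $e_0$, user coordinates $a_j$ and time coordinates $b_u$. Let $\bar b_0,\bar b_1$ be the means of $b_u$ over even and odd times, and let $\tilde b_u=b_u-\bar b_{[u]}$. Since the time graph consists of two cliques, $(L_{\rm time}b)_u=T_{[u]}\tilde b_u$, and
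\begin{equation}\label{eq:form}
\begin{split}
\|e\|_{V_n}^2={}&\gamma\Big(e_0^2+\sum_ja_j^2+T_0\bar b_0^2+T_1\bar b_1^2\Big)\\
&+\sum_u(\gamma+\lambda T_{[u]})\tilde b_u^2+\sum_{j,u}\omega_{ju}(e_0+a_j+b_u)^2 .
\end{split}
\end{equation}

\begin{lemma}\label{lem:explore}
On every sample path, $\Sigma_{i,t}=O(1/t)$, with a constant depending only on $\gamma,\lambda,\tilde\pi$. In particular, Assumption~\ref{a:V} holds.
\end{lemma}

\begin{proof}
We must bound $\Sigma_n=\max\{(e_0+a_i+b_t)^2:\|e\|_{V_n}\le1\}$. For $u\le t$ we have $T_{[u]}\ge t/3$, so \eqref{eq:form} gives $b_u^2=O(1/t)$. Sum the inequality
\[
(e_0+a_i)^2\le2(e_0+a_i+b_u)^2+2b_u^2
\]
over the times in \eqref{eq:half} for $j=i$. This gives $(t-1)(e_0+a_i)^2=O(1)$. Also $(e_0+a_i)^2\le2/\gamma$. So both $(e_0+a_i)^2$ and $b_t^2$ are $O(1/t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $K=K_p\to\infty$. The notation $\Ot$ hides constants and powers of $\log K$, uniformly over decisions and coordinates. With probability tending to one, the following hold at all decisions:
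\begin{enumerate}
\item[(i)] $Q_n=\Ot(K)$, by Lemma~\ref{lem:pred} with $\ell=\log K$.
\item[(ii)] The coordinates of $\xi_n$ satisfy $\xi_j^{\rm user}=\Ot(\sqrt{t_j})$ and $\xi_u^{\rm time}=\Ot(\sqrt K)$. Each is a sum of martingale differences $x_lZ_l\in[-1,1]$, so this follows from Azuma's inequality and a union bound over at most $2K^2$ partial sums.
\item[(iii)] $\eta_n=\Ot(1)$, by \eqref{eq:tail} and a union bound.
\item[(iv)] At least $K/10$ of the first $K/4$ users have type 0, since types are independent fair coins.
\end{enumerate}
The rest of the argument is deterministic. We show by induction that, for large $K$, RoME proposes treatment 2 at every test of level $p$.

Let $n=(i,t)$ be such a test, in stage $k$, and suppose that the claim holds at all earlier ones. Those tests then have $x_{j,u}=0$. The users observed so far are $j\le J:=k-1$. Since $k\ge t>K/2$, we have $J\ge K/2$ and $T_0,T_1\ge K/4$.

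Call $(j,u)$ \emph{mismatched} if $\omega_{ju}>0$ and $[u]\ne\tau_j$. The mismatched pairs are the pairs $(j,1)$ with $j\le J$ and $\tau_j=0$, together with some tests of lower level. The latter have $j,u\le\log_2K$, so there are $\Ot(1)$ of them. Every mismatched pair has $[u]-\tau_j=1$, and none has $u=t$.

Apply the notation of \eqref{eq:form} to $e=\hat\theta_n-\theta^\star$. By \eqref{eq:error},
\begin{equation}\label{eq:normal}
V_ne=\xi_n-(\gamma\mu,0,\dots,0)^\top .
\end{equation}
Put $G=\bar b_1-\bar b_0$ and $\tilde a_j=e_0+a_j+\bar b_{\tau_j}$ for $j\le J$. Then
\begin{equation}\label{eq:split}
e_0+a_j+b_u=\tilde a_j+\tilde b_u+([u]-\tau_j)G .
\end{equation}
We show that $\tilde a_i$ and $\tilde b_t$ are negligible and that $G\le-2\mu$.

\paragraph{Rough bounds.} By (i) and \eqref{eq:normal}, $\|e\|_{V_n}^2=\Ot(K)$. By \eqref{eq:form}, the quantities $\bar b_0$, $\bar b_1$ and $\sum_u\tilde b_u^2$ are $\Ot(1)$, and hence so are $G$ and every $b_u$. Also $e_0=\Ot(1)$, because $\omega_{j1}\ge w_{\min}$ for $j\le J$ and so
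\[
Je_0^2\le3\sum_{j\le J}\big\{(e_0+a_j+b_1)^2+a_j^2+b_1^2\big\}=\Ot(K).
\]

\paragraph{Bounding the user terms.} For $j\le J$, the row of \eqref{eq:normal} for user $j$ reads
\[
\Big(\gamma+\sum_u\omega_{ju}\Big)\tilde a_j
=\xi_j^{\rm user}+\gamma(e_0+\bar b_{\tau_j})-\sum_u\omega_{ju}\big\{\tilde b_u+([u]-\tau_j)G\big\}.
\]
The right side is $\Ot(\sqrt{t_j})$, by (ii), Cauchy--Schwarz, and the fact that user $j$ has $\Ot(1)$ mismatched pairs. By \eqref{eq:half}, $\tilde a_j=\Ot(t_j^{-1/2})$. Since $t_j\ge k-j$ and $t_i=t-1\ge K/2$,
\begin{equation}\label{eq:users}
\sum_{j\le J}|\tilde a_j|=\Ot(\sqrt K),\qquad\tilde a_i=\Ot(K^{-1/2}).
\end{equation}

\paragraph{Bounding the time terms.} The row of \eqref{eq:normal} for time $u$ reads
\[
\Big(\lambda T_{[u]}+\sum_j\omega_{ju}\Big)\tilde b_u+G\sum_j\omega_{ju}([u]-\tau_j)
=\xi_u^{\rm time}-\gamma b_u-\sum_j\omega_{ju}\tilde a_j=\Ot(\sqrt K).
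\]
Let $W=\sum_{j\le J:\,\tau_j=0}\omega_{j1}\le K/4$ and $\vartheta=W/(\lambda T_1+\sum_j\omega_{j1})\in[0,1]$. Taking $u=t$ and $u=1$ gives
\begin{equation}\label{eq:times}
\tilde b_t=\Ot(K^{-1/2}),\qquad\tilde b_1=-\vartheta G+\Ot(K^{-1/2}).
\end{equation}

\paragraph{Bounding $G$.} Let $\bar\tau$ be the mean of $\tau_1,\dots,\tau_J$. Define a vector $z$ by
\[
z_0=T_1/T-\bar\tau,\qquad z_j^{\rm user}=\bar\tau-\tau_j\ \ (j\le J),\qquad z_u^{\rm time}=[u]-T_1/T,
\]
with its other user coordinates zero. Then $z_0+z_j^{\rm user}+z_u^{\rm time}=[u]-\tau_j$ for $j\le J$, and $P:=\|z\|^2-z_0^2$ lies in $(0,K/2]$. We multiply \eqref{eq:normal} by $z^\top$.

The Laplacians annihilate $z$, and its user and time coordinates each sum to zero. Substituting $a_j=\tilde a_j-e_0-\bar b_0-\tau_jG$ and $b_u=\tilde b_u+\bar b_0+[u]G$ therefore gives
\[
z^\top V_0e=\gamma z^\top e=\gamma\Big(PG+z_0e_0+\sum_{j\le J}z_j^{\rm user}\tilde a_j\Big)=\gamma PG+\Ot(\sqrt K).
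\]
Only mismatched pairs contribute to the data terms. By \eqref{eq:split}--\eqref{eq:times} and (iv),
\begin{align*}
z^\top(V_n-V_0)e&=\sum_{j\le J:\,\tau_j=0}\omega_{j1}(\tilde a_j+\tilde b_1+G)+\Ot(1)=(1-\vartheta)WG+\Ot(\sqrt K),\\
z^\top\xi_n&=\sum_{j\le J:\,\tau_j=0}Z_{j,1}+\Ot(1)\le-\tilde\pi K/10+\Ot(1).
\end{align*}
The last inequality is the selection bias: $Z_{j,1}\le-\tilde\pi$ for every user of type 0. For large $K$ we conclude that
\[
\{\gamma P+(1-\vartheta)W\}\,G\le-\tilde\pi K/12 .
\]
The coefficient of $G$ is positive and at most $(2\gamma+1)K/4$. Hence $G\le-2\mu$.

\paragraph{Overall bound.} By Lemma~\ref{lem:explore}, (iii), and $\beta_n\le\bar\beta=\Ot(1)$, the perturbation at decision $n$ is $\Ot(K^{-1/2})$. With \eqref{eq:split}--\eqref{eq:times}, this gives
\[
\tilde\theta_n=\mu+G+\Ot(K^{-1/2})\le-\mu+\Ot(K^{-1/2})<0 .
\]
Treatment 1 has score $\tilde\theta_n$ and treatment 2 has score zero, so RoME proposes treatment 2. The hidden constants do not depend on $n$, so the induction is complete.

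There are at least $(K/10)(K/8)$ tests of level $p$, all within the first $K$ stages. Each has $D_n=(1-\pi_{\min})\mu$, and every other $D_n$ is nonnegative. Therefore
\[
\Regret_K\ge\frac{(1-\pi_{\min})\mu}{80}\,K,
\]
which proves the theorem. \qed

\begin{remark}
Deleting treatment 1 leaves an instance with $q=1$ to which the same estimates apply. At its tests, $|\check\theta_n-\theta_n^\star|\ge2\mu-o(1)$, whereas Lemma~6 of \citet{huch} would give $\Ot(K^{-1/2})$. So that lemma fails even for $q=1$, where Theorem~\ref{thm:upper} shows that the regret bound is nevertheless correct.
\end{remark}

\end{document}
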